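\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pf}{\noindent{\em Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Entropy and protection in weakly pulse-coupled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks of one-dimensional oscillating cells, coupled by
instantaneous pulses of both signs and of small size $\eps$. We assume smooth
phase responses, no avalanches, and frequencies near a nonresonant vector. The
values of the phase responses at reset and at threshold define a signed
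Laplacian matrix $L$. First, we prove that if $L$ is hyperbolic, then for almost
all such frequencies the entropy of the spiking code per unit time is
$\eps\Lambda$, up to an arbitrarily small multiple of $\eps$, where $\Lambda$ is
the sum of the unstable eigenvalues of $L$. Second, we prove that if $L$ is
stable, then for almost all such frequencies finitely many periodic orbits attract
every initial state. Finally, for cells that are faster at threshold than at
reset, we confirm in this regime a prediction of Catsigeras: a strongly connected
network needs both cooperation and antagonism to protect its cells on average and
to have positive entropy, and some mixed networks achieve both. For a model of
large balanced random networks, with the weak coupling limit taken first, we
compute the entropy as a function of the protection.
\end{abstract}

{\noindent\footnotesize {\em MSC} 2020: Primary: 37N25, 37B40; Secondary: 37D25,
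34C15, 92B20, 60B20.}

\section{Introduction}

The cells of a pulse-coupled network evolve independently, except at the instants
when some of them spike. The sequence of the spiking cells is the {\em code} of
the network. We ask how much information this code carries when the cells are
different and the pulses are too weak to force a common spike.

Catsigeras \cite{Cat13} measured the code by two numbers: the amount of
information $H$, which counts the recurrent patterns, and the entropy $h$, which
is their exponential growth rate. For complete cooperative networks that are large
in relation to their weakest pulse, she showed that the code becomes periodic, and
that $H$ is the logarithm of the period (see also \cite{Cat14,CG}, and \cite{MS}
for identical cells). She noted that cooperative pulses protect a cell and
antagonist pulses do not. She then predicted that a network needs both kinds of
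cells, roughly in balance, to be at once protective and unpredictable. All the
networks analyzed in \cite{Cat13} have zero entropy, so this prediction was left
unproved.

Most rigorous results on the global dynamics of non-synchronizing networks rest on
contraction. Under suitable hypotheses, leaky integrate and fire networks are
piecewise contractive, and their stable dynamics is periodic
\cite{Cessac,CG,JMT}. In dimension one, Keener \cite{Keener} described both sides
of the picture: a discontinuous circle map with a gap is typically locked, while
an overlap allows chaos. For chaotic networks, the entropy has been estimated by
adding numerically computed Lyapunov exponents \cite{MW,EMW}, as Pesin's formula
\cite{Pesin} suggests. However, the return map of a network is discontinuous, and
in dimension two or more the discontinuities can produce topological entropy by
themselves \cite{Buzzi,KR1}, even when every branch contracts \cite{KR2}. We know
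of no earlier theorem that evaluates the entropy of heterogeneous deterministic
networks with pulses of both signs.

\subsection{The question and the method}

Let $\omega_i$ be the frequency of the cell $i$. Suppose that a spike of $j$
shifts the phase $\phi\in[0,1]$ of $i$ by about $\eps Z_{j,i}(\phi)$. We show that
the information in the code is governed by the matrix
$$(L\xi)_i=\sum_{j\neq i}\omega_j\big(Z_{j,i}(0)-Z_{j,i}(1)\big)(\xi_j-\xi_i).$$
The shape of $Z_{j,i}$ between its endpoints plays no role.

The reason is that, away from resonances, the pulses reach each cell at
equidistributed phases. So the derivative of the dynamics feels only the mean of
$Z'_{j,i}$, and over a time $R/\eps$ it is close to $e^{RL}$ along {\em every}
orbit. A volume estimate then bounds the entropy from below. The mismatch between
reset and threshold is known to decide the stability of splay states of identical
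cells \cite{OPT}. Here it controls the whole dynamics of non-identical cells.

The main difficulty is the upper bound, because orbits branch whenever two cells
are tied. We prove that, for almost all frequencies, ties have zero density on
every orbit. The proof combines the theorems of Sard and Oseledets: ties of
positive density would force a zero Lyapunov exponent, which the hyperbolicity of
$L$ forbids.

Three other steps adapt known ideas. The passage from branching to entropy follows
the multiplicity method of \cite{Buzzi,KR1}. The proof of robustness builds a
horseshoe, in the spirit of Katok \cite{Katok}. The exclusion of a null set of
parameters to obtain periodicity has precedents in \cite{NPR,Chazelle}.

\subsection{The hypotheses}

The number of cells and the graph are arbitrary. The cells are one-dimensional,
and their phase responses are smooth but need not be monotone. The frequencies lie
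near a vector whose coordinates have pairwise irrational ratios. The coupling
$\eps$ is below a bound that depends on the network, and in particular on its
size.

We also assume that there are no avalanches: a pulse cannot by itself carry a cell
over its threshold. This holds for all antagonist pulses. It also holds for pulses
of either sign when the cell spikes by blow-up, as a quadratic integrate and fire
cell does. We treat avalanches only as a small perturbation. Thus cooperative
leaky cells with constant pulses and a fixed finite threshold are not covered.

\subsection{The results to be proved}

\subsubsection{Results about the entropy and the amount of information}

We regard $L$ as acting modulo constant vectors. Let $\Lambda$ be the sum of its
eigenvalues with positive real part. Under the hypotheses above, Theorem
\ref{thEntropy} shows that almost every orbit produces entropy at a rate of at
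least about $\eps\Lambda$ per unit time. If $L$ is hyperbolic, then for almost all
frequencies the whole network produces no more than about $\eps\Lambda$. Theorem
\ref{thRobust} shows that, under a further generic condition on $L$, this value
survives small perturbations, including those that create avalanches.

If $L$ is stable, Theorem \ref{thFinite} gives, for almost all frequencies,
finitely many periodic orbits that attract all the states. This extends the
formula $H=\log p$ of \cite{Cat13} to a regime with no largeness, completeness or
sign condition. Both results contrast with smooth weak coupling, for which KAM
theory gives quasi-periodic motion at most frequencies.

\subsubsection{Results about the protection}

We call a cell protected if the mean net input that it receives is positive.
Consider strongly connected networks of cells that are faster at threshold than at
reset. By Theorem \ref{thSigns}, cooperative networks protect their cells and
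typically have finite information. Antagonist networks have positive entropy and
protect no cell. Two cooperative cells and one antagonist suffice to have both
properties. For large balanced random networks, Theorem \ref{thRandom} gives the
limit of $\Lambda/m$, where $m$ is the number of cells, as an explicit function of
the protection. It vanishes when the protection exceeds the disorder of the
weights. For stochastic binary cells, a relation between entropy and balance was
studied in \cite{Agrawal}.

\medskip

Section \ref{secDef} describes the model and Section \ref{secStat} states the
theorems. Sections \ref{secLower} to \ref{secProt} contain the proofs.

\section{Previous definitions and assumptions}\label{secDef}

\begin{definition}\label{defNet}\em {\bf (Network)}

A network has $m\geq2$ cells. The cell $i$ has a phase $\phi_i<1$, which grows at
a constant speed $\omega_i>0$ between spikes. For $j\neq i$, an increasing $C^1$
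map $F_{j,i}:\R\to\R$ describes the effect on $\phi_i$ of a spike of $j$. For a set
$I$ of cells and $i\notin I$, let $F_{I,i}$ be the composition of the maps
$F_{j,i}$, $j\in I$, applied in increasing order of $j$.

When some cells reach the phase $1$, they form a set $I$. As long as there are
cells $i\notin I$ with $F_{I,i}(\phi_i)\geq1$, we add them to $I$, and we say that
an {\em avalanche} occurs. The final set $I$ is the {\em cluster}. Its cells spike
and are reset to the phase $0$. Every other phase $\phi_i$ becomes
$F_{I,i}(\phi_i)$. The {\em initial states} are the points of $[0,1)^m$.
\end{definition}

Except when we discuss perturbations, we assume the following.

\medskip\noindent{\bf (H1) Weak smooth pulses.}
$F_{j,i}(\phi)=\phi+\eps Z_{j,i}(\phi,\eps)$, where $Z_{j,i}$ is $C^\infty$ with
compact support. We write $Z_{j,i}(\phi)=Z_{j,i}(\phi,0)$.

\medskip\noindent{\bf (H2) No avalanches.} $F_{j,i}(1)\leq1$ for all $j\neq i$ and
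all small $\eps>0$.

\medskip

For small $\eps$ only the phases near $[0,1]$ are visited (Lemma \ref{lemApriori}),
so the compact support can always be arranged by a cutoff.

\begin{definition}\label{defAdd}\em {\bf (Additive pulses; quadratic cells)}

In the setting of \cite{Cat13}, with one-dimensional cells, a variable $S_i$ obeys
$dS_i/dt=\omega_ig_i(S_i)$, where $g_i$ is smooth and positive. It is reset to $0$
on reaching the goal, or threshold, $\theta_i$. A spike of $j$ adds to it a
constant $\eps\Delta_{j,i}$. We call such pulses {\em additive}. The cell $j$ is
{\em cooperative} if $\Delta_{j,i}\geq0$ for all $i$, and {\em antagonist} if
$\Delta_{j,i}\leq0$ for all $i$.

Normalize $\int_0^{\theta_i}dS/g_i=1$ and put $\phi_i=\int_0^{S_i}dS/g_i$. Then
$F_{j,i}$ is the time-$\eps\Delta_{j,i}$ map of the vector field
$1/g_i(S_i(\phi))$, and $Z_{j,i}=\Delta_{j,i}/g_i$. We allow $\theta_i=\infty$ if
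this field extends smoothly to $\phi=1$ and vanishes there. Hypothesis (H2) says
that, for each pair, $\theta_i=\infty$ or $\Delta_{j,i}\leq0$.

The {\em quadratic cell} with goal $\theta\in(0,\infty]$ has
$g(S)=(1+S^2)\arctan\theta$. Its vector field is
\begin{equation}\label{eqQuad}
\cos^2(\phi\arctan\theta)/\arctan\theta .
\end{equation}
\end{definition}

\begin{definition}\em {\bf (Information and entropy, after \cite{Cat13})}

The {\em code} of an initial state is its sequence $I_0,I_1,\ldots$ of clusters. A
word of $k$ consecutive clusters is a {\em recurrent pattern} of the code if it
appears infinitely often. Let $\mathcal P_k$ collect the recurrent patterns of
length $k$ of all the initial states. Using natural logarithms, we put
$$H=\sup_{k\geq1}\ln\#\mathcal P_k,\qquad
h=\limsup_{k\to\infty}\frac1k\ln\#\mathcal P_k .$$
\end{definition}

\begin{definition}\em {\bf (Perturbations)}

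A {\em $\rho$-perturbation} of a network is a network as in Definition
\ref{defNet} with $|\tilde\omega_i-\omega_i|\leq\rho$ and
$\|\tilde F_{j,i}-F_{j,i}\|_{C^1}\leq\rho$ for all $i\neq j$. It need not satisfy
(H1) or (H2). A property holds {\em robustly} if, for some $\rho>0$, it holds for
all the $\rho$-perturbations.
\end{definition}

\section{Mathematical statements}\label{secStat}

We fix a {\em nonresonant} frequency vector $\omega^0$. This means that
$\omega^0_i/\omega^0_j$ is irrational for $i\neq j$. Put
$\Omega=\sum_i\omega_i^0$. The network produces about $\Omega$ clusters per unit
time, so we regard $\Omega h$ as the entropy per unit time.

\begin{definition}\em {\bf (The Laplacian of the network)}

Define
$$a_{ij}=\omega_j^0\big(Z_{j,i}(0)-Z_{j,i}(1)\big),\qquad
(L\xi)_i=\sum_{j\neq i}a_{ij}(\xi_j-\xi_i).$$
The matrix $L$ annihilates $\mathbf 1=(1,\ldots,1)$, so it acts on
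$V=\R^m/\R\mathbf 1$. Its eigenvalues are always taken on $V$. Write
$V=E^+\oplus E^-$, where $E^+$ corresponds to the eigenvalues with positive real
part and $E^-$ to the others. Let
$$\Lambda=\mathrm{trace}(L|_{E^+})=\sum_\lambda\max\{\mathrm{Re}\,\lambda,0\}.$$
We call $L$ {\em hyperbolic} if no eigenvalue has real part zero, and {\em stable}
if all have negative real part. We call $L$ {\em separating} if $E^+=\{0\}$, or if
none of the linear forms $\ell_{ij}(\xi)=\xi_i-\xi_j$, $i\neq j$, vanishes
identically on $E^+$.
\end{definition}

\begin{theorem}\label{thEntropy} {\bf (Entropy formula)}

Assume {\rm(H1)} and {\rm(H2)}, and let $\delta>0$. There are an open neighborhood
$U$ of $\omega^0$ and $\eps_0>0$ such that, for each $0<\eps<\eps_0$:

\noindent{\bf(a)} For every $\omega\in U$ and Lebesgue almost every initial state,
the code has at least $\exp\big(\eps(\Lambda-\delta)k/\Omega\big)$ recurrent
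patterns of each length $k$.

\noindent{\bf(b)} If $L$ is hyperbolic, then for Lebesgue almost every
$\omega\in U$,
\begin{equation}\label{eqMain}
\eps(\Lambda-\delta)\ \leq\ \Omega h\ \leq\ \eps(\Lambda+\delta).
\end{equation}
\end{theorem}

Part (a) is proved in Section \ref{secLower} and Part (b) in Section
\ref{secUpper}.

\begin{remark}\em
The neighborhood $U$ does not shrink with $\eps$. Moreover, almost all vectors are
nonresonant, and $\Lambda$ and $\Omega$ depend continuously on the frequencies.
Take any bounded set of frequency vectors whose Laplacians are hyperbolic.
Finitely many neighborhoods $U$ cover it, up to a set of small measure. Hence, on
that set, $\Omega h/\eps\to\Lambda$ in outer measure as $\eps\to0$.
\end{remark}

\begin{theorem}\label{thRobust} {\bf (Robustness)}

Assume {\rm(H1)} and {\rm(H2)}, and let $L$ be hyperbolic and separating. Then $U$
and $\eps_0$ can be chosen so that, for each $0<\eps<\eps_0$ and almost every
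$\omega\in U$, the inequalities {\rm(\ref{eqMain})} hold robustly.
\end{theorem}

The proof is in Section \ref{secRobust}. Here and in the next theorem, the allowed
size of the perturbation depends on $\eps$ and $\omega$.

\begin{theorem}\label{thFinite} {\bf (Finite amount of information)}

Assume {\rm(H1)} and {\rm(H2)}, and let $L$ be stable. There are a neighborhood
$U$ of $\omega^0$ and $\eps_0>0$ such that, for each $0<\eps<\eps_0$ and almost
every $\omega\in U$, the following holds robustly. Every orbit converges to one of
finitely many periodic orbits, every code is eventually periodic, and
$$H=\ln(p_1+\cdots+p_\nu)<\infty .$$
Here $p_1,\ldots,p_\nu$ are the minimal periods of the different limit codes,
counted up to a shift.
\end{theorem}

The proof is in Section \ref{secFinite}.

\begin{definition}\em {\bf (Acceleration and protection)}

For additive pulses put
$$\kappa_i=\frac1{g_i(0)}-\frac1{g_i(\theta_i)},\qquad
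P_i=\sum_{j\neq i}\omega^0_j\Delta_{j,i},$$
where $1/g_i(\infty)=0$. Then $a_{ij}=\kappa_i\omega_j^0\Delta_{j,i}$. The cell $i$
is {\em accelerating} if $\kappa_i>0$, and {\em protected} if $P_i>0$.
\end{definition}

Quadratic cells are accelerating. The protection factor of \cite{Cat13} is the net
input to a cell during one of its interspike intervals, divided by its goal. By
Lemma \ref{lemApriori}, at $\omega=\omega^0$ the net input per unit time is
$\eps P_i+O(\eps^2)$ in the long run. So our notion is the time average of that of
\cite{Cat13}.

\begin{theorem}\label{thSigns} {\bf (Cooperation and antagonism)}

Let the pulses be additive, the cells accelerating, and the graph of the nonzero
$\Delta_{j,i}$ strongly connected.

\noindent{\bf(a)} If all the cells are cooperative, then all are protected and $L$
is stable.

\noindent{\bf(b)} If all the cells are antagonist, then none is protected, $L$ is
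hyperbolic and separating, and $\Lambda=\sum_i\kappa_i|P_i|>0$.

\noindent{\bf(c)} In general, $a^--a^+\leq\Lambda\leq2a^-$, where
$a^\pm=\sum_{i\neq j}\max\{\pm a_{ij},0\}$.

\noindent{\bf(d)} For any three accelerating cells, the weights can be chosen so
that two cells are cooperative, one is antagonist, all are protected, $L$ is
hyperbolic and separating, and $\Lambda>0$.
\end{theorem}

Under (H2), the previous theorems turn these assertions into dynamics. In case (a)
the information is typically finite. In cases (b) and (d) the entropy is positive
at all sufficiently weak couplings.

\begin{definition}\em {\bf (Balanced random networks, after \cite{RA})}

Let $Y_{ij}$, $i,j\geq1$, be independent and identically distributed, with a
density supported in $[-1/3,1/3]$, mean zero and variance $\sigma^2$. Fix
$\beta>0$. For even $m$, take $m$ quadratic cells with $\theta=\infty$, a
nonresonant $\omega^0$, and signs $b_j=(-1)^j$. Choose the weights $\Delta_{j,i}$
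so that
\begin{equation}\label{eqRA}
a_{ij}=\frac1{\sqrt m}\Big(b_j+Y_{ij}-\frac1m\sum_{k=1}^mY_{ik}\Big)+\frac\beta m .
\end{equation}
\end{definition}

\begin{theorem}\label{thRandom} {\bf (Entropy as a function of the protection)}

Almost surely, the following holds for the balanced random networks with $m$ large
enough. Half of the cells are cooperative and half are antagonist. All are
protected, with $\kappa_iP_i=\beta+O(m^{-1/2})$. The matrix $L$ is hyperbolic and
separating. If $\beta>\sigma$, it is stable. If $x=\beta/\sigma\leq1$, then
$$\lim_{m\to\infty}\frac\Lambda m
=\frac{\sigma}{3\pi}\Big((2+x^2)\sqrt{1-x^2}-3x\arccos x\Big),$$
which is positive for $x<1$.
\end{theorem}

In this model the cooperative and the antagonist inputs to a cell are each of
order $\sqrt m$. So $\Lambda>0$ requires them to cancel up to a relative error
$O(m^{-1/2})$.

\begin{corollary}\label{corFinite} {\bf (Finite goals)}

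Take quadratic cells with additive pulses, and compute $L$ for $\theta=\infty$. If
$L$ is hyperbolic and separating, then, for $\eps$ and $\omega$ as in Theorem
{\rm\ref{thRobust}}, the inequalities {\rm(\ref{eqMain})} hold for all finite
$\theta$ larger than some $\theta_0(\eps,\omega)$. If $L$ is stable, the same is
true of the conclusions of Theorem {\rm\ref{thFinite}}.
\end{corollary}

With Theorem \ref{thSigns}(d), this gives protected networks of robustly positive
entropy with constant pulses, finite goals and avalanches, as in \cite{Cat13}. The
last three results are proved in Section \ref{secProt}.

\section{The proof of the lower bound for the entropy}\label{secLower}

A change of the time unit multiplies $L$ and $\Omega$ by the same factor and
preserves the codes. So we assume $\Omega=1$ in Sections \ref{secLower} to
\ref{secFinite}. Put $T_i=1/\omega_i$. All the frequencies considered are near
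$\omega^0$, so $0<T_-\leq T_i\leq T_+$ for fixed $T_\pm$. We parametrize them by
$$s\in\R^m,\qquad \ln T_i=\eps s_i .$$

\subsection{Generalized orbits}

Let $u_i=t+(1-\phi_i)T_i$ be the instant at which $i$ would spike if it received no
more pulses. The vector $u$ is constant between spikes, and the next spike occurs
at the instant $\min_iu_i$. A pulse from $j$ to $i$ acts by
$$K_{j,i}(u)=u-\eps T_i\,Z_{j,i}\big(1-\omega_i(u_i-u_j),\eps\big)\,e_i ,$$
where $e_1,\ldots,e_m$ is the standard basis. For a nonempty set $I$, let $G_I$
first apply the maps $K_{j,i}$ with $j\in I$ and $i\notin I$, in increasing order of
$j$, and then add $T_j$ to $u_j$ for each $j\in I$. For small $\eps$, this is a
diffeomorphism of $\R^m$ that commutes with the translations along $\mathbf1$.
Hence it acts on $V$. For a word $w=(I_0,\ldots,I_{n-1})$, put
$G_w=G_{I_{n-1}}\circ\cdots\circ G_{I_0}$. This map is smooth in $(x,s)$ and is
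defined for all $x\in V$. Let
$$X=\{u\in V:\ \max_iu_i-\min_iu_i\leq2T_+\},\qquad
D=\bigcup_{i\neq j}\ker\ell_{ij}.$$
The set $X$ is compact. We call the points of $D$ {\em ties}.

A {\em generalized orbit} is a finite or infinite sequence $(x_n,I_n)$ such that
$x_n\in X$, $I_n$ is a nonempty set of indices at which $x_n$ is minimal, and
$x_{n+1}=G_{I_n}(x_n)$. These conditions are closed, jointly in the sequence, in
$\omega$ and in $\eps\geq0$. By (H2), an orbit of the network is obtained by taking
{\em all} the minimal indices at each step.

\begin{lemma}\label{lemApriori}
Let $\eps$ be small. Start at a point of $X$, and apply at each step $G_I$ for some
nonempty set $I$ of minimal indices. Then $u_i$ varies by $O(\eps)$ before the
first spike of $i$, and between any two consecutive spikes of $i$. So these spikes
are $T_i+O(\eps)$ apart. In particular, the orbit of an initial state stays in
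$X$, and its phases stay above $-O(\eps)$.
\end{lemma}

\pf By (H2), the spiking instants do not decrease. Suppose that some cell $i$
spikes less than $T_-/2$ after its previous spike, and take the first step at which
this happens. In between, each other cell has spiked at most once. So the interval
has length $T_i+O(\eps)$, a contradiction.

Therefore a time interval of length $t$ contains $O(1+t)$ spikes, and their pulses
move $u_i$ by $O(\eps(1+t))$. At the start, and just after a spike of $i$, the
instant $u_i$ is at most $2T_+$ ahead. If $i$ waits a time $t$ without spiking,
then $t\leq2T_++O(\eps(1+t))$. So $t$ is bounded, and $u_i$ moves by $O(\eps)$.
\eop

\begin{lemma}\label{lemAverage} {\bf (Averaging)}
Fix norms on $V$ and $\R^m$, and let $R,\eta>0$. Put $N=\lceil R/\eps\rceil$,
$A=e^{RL}$ and $M=\int_0^Re^{tL}dt$, seen as a map $\R^m\to V$. There are
$r,\eps_0>0$ and a neighborhood $U$ of $\omega^0$ such that the following holds for
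$0<\eps<\eps_0$ and for generalized orbits with frequencies in $U$.

\noindent{\bf(A)} Let such an orbit start at $x_0$, with parameter $s$ and with a
word $w$ of length $n\leq N$. At every $(x',s')$ with $|x'-x_0|\leq r$ and
$|s'-s|\leq r$ we have $\|\partial_xG_w-e^{\eps nL}\|\leq\eta$. If $n=N$, then also
$$\|\partial_xG_w-A\|\leq\eta,\qquad\|\partial_sG_w-M\|\leq\eta .$$

\noindent{\bf(B)} If two such orbits have the same word of length $N$, and their
parameters satisfy $|s'-s|\leq r$, then
\begin{equation}\label{eqPair}
\big|x'_N-x_N-A(x_0'-x_0)-M(s'-s)\big|\leq\eta\big(|x_0'-x_0|+|s'-s|\big).
\end{equation}
\end{lemma}

\pf {\bf(A)} The derivative of $(x,s)\mapsto(G_I(x,s),s)$ is
$\Id+\eps B_{x,I}+O(\eps^2)$, where
$$B_{x,I}(\xi,q)=\Big(\sum_{j\in I,\ i\notin I}
Z_{j,i}'\big(1-\omega_i\ell_{ij}(x)\big)\,\ell_{ij}(\xi)\,e_i
+\sum_{j\in I}T_jq_je_j,\ \ 0\Big).$$
The second derivative of this map is $O(\eps)$.

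Take first $\eps=0$ and $\omega=\omega^0$. The spikes of $j$ then occur at the
instants $u_j+kT_j$, $k\geq0$. By nonresonance, two cells share at most one spiking
instant. Hence $n$ steps last a time $n+O(1)$ and contain $\omega^0_jn+O(1)$ spikes
of $j$. With $O(1)$ exceptions, the phase of $i$ at these spikes runs through an
orbit of the irrational rotation by $\omega_i^0/\omega_j^0$ on $[0,1)$. Such orbits
are equidistributed, uniformly in the starting point, and
$\int_0^1Z_{j,i}'=Z_{j,i}(1)-Z_{j,i}(0)$. So the averages of $B_{x_n,I_n}$ converge,
uniformly over the generalized orbits, to
$$\bar B(\xi,q)=(L\xi+q,\,0).$$

Given $\eta'>0$, fix $n_0$ such that every average over $n_0$ steps is within
$\eta'$ of $\bar B$. By compactness, the same holds with $2\eta'$ for all small
$\eps$ and all $\omega$ near $\omega^0$. The derivative over $n_0$ steps is then
$\exp(\eps n_0\bar B)+O(\eta'\eps n_0+\eps^2n_0^2)$. We multiply at most $N/n_0$ such
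factors, each of norm $1+O(\eps n_0)$. Thus, for $n\leq N$, the derivative over $n$
steps is within $C_R(\eta'+\eps n_0)$ of $\exp(\eps n\bar B)$. The first row of this
block matrix is $\big(e^{\eps nL},\int_0^{\eps n}e^{tL}dt\big)$.

By the chain rule, the second derivative over $n\leq N$ steps is bounded by a
constant $C_R$. Choosing $r$ and $\eta'$ small, and then $U$ and $\eps_0$, we get
(A).

{\bf(B)} By (A) and the mean value inequality, it suffices to show that
$|x_0'-x_0|\leq r$ once $U$ and $\eps_0$ are small enough. If not, a passage to the
limit gives two infinite generalized orbits for $\eps=0$ and $\omega=\omega^0$,
with the same code and with $x_0\neq x_0'$. Then $\ell_{ij}(x_0)<\ell_{ij}(x_0')$
for some $i,j$. The numbers $lT_j-kT_i$, with integers $k,l\geq0$, are dense in
$\R$. Choose one strictly between these two values. The spike number $k$ of $i$
precedes the spike number $l$ of $j$ in one orbit, and follows it in the other. So
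the codes differ, a contradiction. \eop

\subsection{The choice of the constants}\label{subConst}

Choose Euclidean norms on $E^\pm$, and put $|\xi|=\max\{|\xi^+|,|\xi^-|\}$, where
$\xi^\pm=\pi^\pm\xi$ are the components of $\xi$. Given $\delta$, fix
$R\geq4/\delta$ so large that
$$|A\xi|\geq4\max\{1,\|A|_{E^-}\|\}\,|\xi|\qquad\text{for all }\xi\in E^+ .$$
This is possible because $\|e^{RL}|_{E^-}\|$ grows at most polynomially.

If $L$ is hyperbolic, we also require that $\|A|_{E^-}\|\leq1/4$, and that the
image under $A$ of the unit ball be covered by
\begin{equation}\label{eqQ}
Q\leq e^{(\Lambda+\delta/2)R}
\end{equation}
balls of radius $1/4$. This holds for large $R$: the projection of that image to
$E^+$ is an ellipsoid of volume $\mathrm{const}\cdot e^{\Lambda R}$, with all its
semiaxes larger than $1$. If $L$ is stable, we take $Q=1$.

Next we fix $\eta\leq1/8$. It must meet finitely many smallness conditions below,
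each depending only on $L$, $R$ and the norms. Lemma \ref{lemAverage} then gives
$r$, $U$ and $\eps_0$. A {\em block} is a sequence of $N$ steps. Reducing $\eps_0$,
we have
\begin{equation}\label{eqJ}
\frac{\ln J}{N}\geq\eps(\Lambda-\delta/2),\qquad\text{where }J=\tfrac12e^{\Lambda R}.
\end{equation}

We record two properties. The first concerns the cone
$\mathcal C=\{\xi:|\xi^-|\leq|\xi^+|\}$, and follows from the choice of $R$.

\medskip\noindent Property {\bf(i)}: {\em If $\xi\in\mathcal C$ and
$|\xi'-A\xi|\leq\eta|\xi|$, then $\xi'\in\mathcal C$ and $|\xi'|\geq3|\xi|$.}

\medskip\noindent Property {\bf(ii)}: {\em If $L$ is hyperbolic, the operator
$(\zeta_k)\mapsto(\zeta_{k+1}-A\zeta_k)$ on bounded two-sided sequences in $V$ has
an inverse of norm at most $4/3$.}

\medskip\noindent The inverse is a geometric series, taken over the past in $E^-$
and over the future in $E^+$.

\subsection{Proof of Part (a) of Theorem \ref{thEntropy}}\label{subLower}

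\pf If $\Lambda=0$ there is nothing to prove, so let $E^+\neq\{0\}$. Fix $\eps$ and
$\omega\in U$. Let $w$ be a word of $k$ blocks. Let $X_w$ be the compact set of the
starting points of the generalized orbits with word $w$. Let $\Gamma$ be a
translate of $E^+$.

The difference of two points of $X_w\cap\Gamma$ lies in $\mathcal C$. By
(\ref{eqPair}) and Property (i), it remains in $\mathcal C$ and grows at each block.
Hence $\pi^+G_w$ is injective on $X_w\cap\Gamma$.

A subspace of dimension $\dim E^+$ contained in $\mathcal C$ is a graph over $E^+$.
The derivative of a block maps it to another such graph. In the coordinate $\pi^+$,
this map is within $\eta$ of $A|_{E^+}$, whose determinant is $e^{\Lambda R}$. For
small $\eta$, the Jacobian of $\pi^+G_w|_\Gamma$ is therefore at least $J^k$ on
$X_w\cap\Gamma$.

The image lies in the bounded set $\pi^+X$. By the change of variables formula and
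Fubini's theorem, $X_w$ has volume at most $CJ^{-k}$. The map from initial states to
$x_0\in V$ is the restriction of an affine surjection. So, by (\ref{eqJ}),
\begin{equation}\label{eqCyl}
\mathrm{Leb}\{\text{initial states with $n$ prescribed first clusters}\}
\leq Ce^{-\eps(\Lambda-\delta)n},
\end{equation}
with $C$ independent of $n$ and of the clusters.

Now let $\mathcal Q$ be a set of fewer than $e^{\eps(\Lambda-\delta)k}$ words of
length $k$, and let $n_1\geq0$. Consider the initial states whose words of length
$k$ all belong to $\mathcal Q$ from the step $n_1$ on. Their first $n_1+lk$ clusters
take at most $2^{mn_1}(\#\mathcal Q)^l$ values. Letting $l\to\infty$ in
(\ref{eqCyl}), we see that these states form a null set. There are countably many
choices of $k$, $\mathcal Q$ and $n_1$. Finally, in any code, all the words of
length $k$ that appear late enough are recurrent. This proves Part (a). \eop

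\section{The proof of the upper bound for the entropy}\label{secUpper}

In this section $L$ is hyperbolic and $\eps$ is fixed. Consider the countably many
smooth functions of $(x,s)$ of the form $\ell_{ij}\circ G_w$ or
$\ell_{ij}\circ G_w^{-1}$, where $w$ is any word, possibly empty, and the inverse is
taken in $x$. We call $s$ {\em regular} if it has the following property. Whenever
finitely many of these functions vanish at a point $(x,s)$, and $q\in\R^m$, there
is $\xi\in V$ such that all their differentials at $(x,s)$ vanish on $(\xi,q)$.

\begin{lemma}\label{lemSard}
Almost every parameter is regular.
\end{lemma}

\pf For each finite family of these functions, the points where they vanish and
have independent differentials form a $C^\infty$ manifold. By Sard's theorem,
almost every $s$ is a regular value of the projections $(x,s)\mapsto s$ of all these
countably many manifolds. Take such an $s$, and a finite family vanishing at
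$(x,s)$. Choose a subfamily whose differentials at $(x,s)$ are a basis of the span
of all the differentials. The tangent space of its manifold is the common kernel of
all the differentials, and it projects onto $\R^m$. \eop

For a pair $i\neq j$ we shall use the notation $\ell=\ell_{ij}$, $v=e_i$ and
$q=-Lv\in\R^m$. By hyperbolicity, $q\neq0$. Since $ML=A-\Id$, we have
\begin{equation}\label{eqTrans}
Av+Mq=v,\qquad\ell(v)=1 .
\end{equation}

Let $\mathcal O$ be the compact set of the two-sided infinite generalized orbits
with parameter $s$.

\begin{lemma}\label{lemTies} {\bf (Ties are negligible)}
If $s$ is regular, then every shift-invariant probability measure on $\mathcal O$
gives measure zero to $\{x_0\in D\}$.
\end{lemma}

\pf Suppose not. Let $\Theta$ be the shift by one block. By the ergodic
decomposition, there are a pair $i\neq j$ and a $\Theta$-ergodic measure $\mu$ with
$\mu\{\ell(x_0)=0\}>0$. For $y\in\mathcal O$, let $A_k$ and $M_k$ be the derivatives
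in $x$ and in $s$ of the $k$-th block of $y$, at the point $x_{kN}$. Consider the
variational equation
\begin{equation}\label{eqVar}
\xi_{k+1}=A_k\xi_k+M_kq,\qquad k\in\mathbb Z .
\end{equation}
With $z_k=\xi_k-v$, it becomes, by (\ref{eqTrans}),
$$z_{k+1}-Az_k=(A_k-A)z_k+(A_k-A)v+(M_k-M)q .$$
By Property (ii) and the contraction principle, (\ref{eqVar}) has a unique bounded
solution $\xi^*$, and $|\xi_k^*-v|\leq2\eta(|v|+|q|)$. For small $\eta$ this gives
\begin{equation}\label{eqHalf}
\ell(\xi^*_k)\geq1/2\qquad\text{for all }k .
\end{equation}

The set $\mathcal T(y)=\{k\in\mathbb Z:\ell(x_{kN})=0\}$ is nonempty for
$\mu$-almost every $y$. Let $\mathcal A(y)$ be the set of the vectors $\zeta_0\in V$
such that the two-sided solution of $\zeta_{k+1}=A_k\zeta_k$ satisfies
\begin{equation}\label{eqAff}
\ell(\zeta_k)=\ell(\xi_k^*)\qquad\text{for all }k\in\mathcal T(y).
\end{equation}

We claim that $\mathcal A(y)$ is not empty. Take finitely many $k\in\mathcal T(y)$.
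With the code of $y$ held fixed, each $\ell(x_{kN})$ is one of the functions of
$(x_0,s)$ in the definition of regularity. So there is a solution $\xi$ of
(\ref{eqVar}) with $\ell(\xi_k)=0$ for these $k$. Then $\zeta=\xi^*-\xi$ satisfies
(\ref{eqAff}) for these $k$. In finite dimension, a system of affine equations is
solvable if all its finite subsystems are. The claim follows.

Thus $\mathcal A(y)$ is an affine subspace, and by (\ref{eqHalf}) it does not
contain $0$. It is measurable in $y$, being defined by countably many equations
with Borel coefficients. The uniqueness of $\xi^*$ gives
$A_0\mathcal A(y)=\mathcal A(\Theta y)$.

Let $W(y)$ be the direction of $\mathcal A(y)$, and let $\widehat W(y)$ be its
linear span. These are invariant families of subspaces, and $W$ has codimension one
in $\widehat W$. Let $f(y)\in(0,\infty)$ be the Euclidean distance from $0$ to
$\mathcal A(y)$. For $A^{(k)}=A_{k-1}\cdots A_0$, computing volumes as base times
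height gives
\begin{equation}\label{eqDet}
\big|\det A^{(k)}|_{\widehat W(y)}\big|
=\big|\det A^{(k)}|_{W(y)}\big|\ \frac{f(\Theta^ky)}{f(y)} .
\end{equation}

The maps $A_k$ and their inverses are bounded. By Oseledets' theorem \cite{Ose},
each determinant in (\ref{eqDet}) grows, almost surely, at a rate equal to the sum
of the Lyapunov exponents of the corresponding subspace. Counted with multiplicity,
the exponents of $\widehat W$ are those of $W$ together with one more, say $\chi$.
Hence $k^{-1}\ln f(\Theta^ky)\to\chi$. By Poincar\'e recurrence, $\ln f(\Theta^ky)$
is bounded along a subsequence. So $\chi=0$.

However, no nonzero solution of $\zeta_{k+1}=A_k\zeta_k$ has exponent $0$. If it
enters $\mathcal C$, then it at least triples at each later block, by Property (i).
If it never does, then $|\zeta_{k+1}|=|\zeta_{k+1}^-|\leq(1/4+\eta)|\zeta_k|$ for
all $k$. This contradiction proves the lemma. \eop

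\begin{lemma}\label{lemCount}
Let $s$ be regular and let $\gamma>0$.

\noindent{\bf(A)} For every large $n$ there is $d_0>0$ with the following property.
The generalized orbits that start in a given set of diameter at most $d_0$, with
parameters within $d_0$ of $s$, have at most $e^{\gamma n}$ words of length $n$.

\noindent{\bf(B)} There are a closed ball $\mathcal B$ centered at $s$ and a
constant $C$ such that, for every $k$, the generalized orbits with parameters in
$\mathcal B$ have altogether at most $Ce^{\gamma k}Q^{k/N}$ words of length $k$.
\end{lemma}

\pf {\bf(A)} Put $\gamma'=\gamma/(m\ln2)$. For large $n$, every generalized orbit
with parameter $s$ and length $n$ has at most $\gamma'n$ steps that start in $D$.
Otherwise, a limit of the empirical measures of longer and longer such orbits would
be an invariant measure on $\mathcal O$. It would give mass at least $\gamma'$ to
the closed set $\{x_0\in D\}$, against Lemma \ref{lemTies}.

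Outside $D$ the cluster is determined, and in $D$ there are fewer than $2^m$
choices. So at most $2^{m\gamma'n}=e^{\gamma n}$ words of length $n$ start at any
given $x\in X$. By closedness, a word that is impossible at $(x,s)$ is impossible
nearby. The compactness of $X$ gives a uniform $d_0$.

{\bf(B)} Fix $n$ as in (A), a multiple of $N$. Choose $\mathcal B$ with frequencies
in $U$ and with diameter at most $\min\{r,\ d_0/(8\|M\|+8)\}$. Call a family of
generalized orbits with parameters in $\mathcal B$ {\em narrow} at a given step if
its states at that step form a set of diameter at most $d_0$.

Suppose that a narrow family follows a common word during one block. By
(\ref{eqPair}), its new states lie within $d_0/4$ of a translate of the image under
$A$ of the ball of radius $d_0$. So they lie in $Q$ balls of radius $d_0/2$, and the
family splits into at most $Q$ narrow families.

By (A), over $n$ steps a narrow family therefore splits into at most
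$e^{\gamma n}Q^{n/N}$ narrow families, each with a single word. Cover $X$ by
finitely many sets of diameter $d_0$, and iterate. \eop

\subsection{Proof of Part (b) of Theorem \ref{thEntropy}}

\pf Let $s$ be regular, and let $\mathcal W_k$ be the set of the words of length $k$
of its generalized orbits. Lemma \ref{lemCount}(B), with $\gamma\to0$, and
(\ref{eqQ}) give
\begin{equation}\label{eqUpper}
\limsup_{k\to\infty}\frac1k\ln\#\mathcal W_k\leq\frac{\ln Q}N
\leq\eps(\Lambda+\delta/2).
\end{equation}
Since $\mathcal P_k\subset\mathcal W_k$, this bounds $h$ from above. Part (a) bounds
it from below, and Lemma \ref{lemSard} concludes the proof. \eop

\section{The proof of robustness}\label{secRobust}

We describe a perturbed network in the coordinates
$u_i=t+(1-\phi_i)/\tilde\omega_i$. If all the clusters of a word $w$ are single
cells, we write $\tilde G_w$ for the corresponding map. For fixed $w$, it tends to
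$G_w$ in $C^1$ on bounded sets as $\rho\to0$.

\begin{lemma}\label{lemPert}
Fix a small $\eps$ and $\omega\in U$. For small $\rho$, the orbits of the
$\rho$-perturbations stay in $X$, and a cluster with more than one cell occurs only
within $O(\rho)$ of $D$. As $\rho\to0$, every limit of segments of such orbits is a
generalized orbit of the unperturbed network.
\end{lemma}

\pf If the cell $i$ joins an avalanche, then $\tilde F_{I,i}(\phi_i)\geq1$ for some
$I$. By (H2), $F_{I,i}(\phi_i)\geq F_{I,i}(1)-O(\rho)$. Since $F_{I,i}'$ is near $1$,
we get $\phi_i\geq1-O(\rho)$. So $u_i-\min_ju_j=O(\rho)$ for every cell of the
cluster $I_n$, and the next state is $G_{I_n}(x_n)+O(\rho)$. For $\rho\leq\eps$, the
proof of Lemma \ref{lemApriori} applies, because the instants increase and each
pulse moves $u_i$ by $O(\eps)$. All the assertions follow. \eop

\subsection{Proof of Theorem \ref{thRobust}}

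\pf Let $s$ be regular. By (\ref{eqUpper}), we can fix $k$ with
$\#\mathcal W_k\leq e^{\eps(\Lambda+\delta)k}$. By Lemma \ref{lemPert}, for small
$\rho$ all the words of length $k$ of a $\rho$-perturbation belong to $\mathcal W_k$.
So its entropy is at most $\eps(\Lambda+\delta)$.

For the lower bound we may assume that $p=\dim E^+\geq1$. We construct many orbits
of the unperturbed network that stay away from $D$, and then continue them.

\medskip\noindent{\bf Step 1: transversality to the ties.}
For a linear form $\psi$ on $V$, let $\psi^\pm$ be its restrictions to $E^\pm$. Let
$w$ be the word of a generalized orbit of length $t$ that starts at $x$, and put
$\psi=\ell_{ij}\circ\partial_xG_w(x)$. We claim that
\begin{equation}\label{eqDual}
\|\psi^-\|\leq K_0\|\psi^+\|,\qquad\|\psi^+\|\geq c\,3^{t/N},
\end{equation}
where $K_0\geq1$ and $c>0$ depend only on $L$, $R$ and the norms.

Since $L$ is separating, the forms $\ell_{ij}e^{\tau L}$, $0\leq\tau\leq R$, have
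restrictions to $E^+$ bounded away from zero. So Lemma \ref{lemAverage}(A) gives the
claim for $t<N$, if $\eta$ is small. Adding a block at the beginning composes $\psi$
on the right with a map within $\eta$ of $A$. If $\eta(1+K_0)\leq1$, the new
restriction to $E^+$ has norm at least $3\|\psi^+\|$, and the new restriction to
$E^-$ has norm at most $(K_0/4+1)\|\psi^+\|$. The claim follows by induction.

\medskip\noindent{\bf Step 2: plaques.}
A {\em plaque} with center $x$ and radius $d$ is a set
$$\{x+z+\varphi(z):\ z\in E^+,\ |z|\leq d\},$$
where $\varphi$ is a $C^1$ map into $E^-$ with $\varphi(0)=0$ and
$\|\varphi'\|\leq1/(2K_0)$. We measure volume on a plaque through $z$. Let
$\eta\leq1/(2K_0)$. Consider a map whose derivative is within $\eta$ of $A$ on a ball
containing the plaque. It acts on $z$ as $A|_{E^+}$ plus an $\eta$-Lipschitz map,
and it preserves the bound on the slope. So the image contains a plaque of radius
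$3d$ centered at the image of $x$.

Fix $\gamma\leq\eps\delta/4$ with $e^{\gamma N}<2$. We choose a large $n=kN$, and
then a small $d$. The constants $C$, $C_1$ and $c$ below do not depend on $n$ or
$d$. We take $d$ so small that Lemma \ref{lemCount}(A) applies to the plaques of
radius $d$, and that their images under all the maps $G_w$ of length at most $n$
have diameter less than $r$.

Let $\Gamma$ be a plaque of radius $d$ made of states of orbits of the network. Let
$x$ be a point of its central part $\{|z|\leq d/2\}$, with orbit $x_t$ and with word
$w$ of length $n$. Then $G_w\Gamma$ contains a plaque $\Gamma_x$ of radius $d$
centered at $x_n$. Pull $\Gamma_x$ back along $w$ to the step $t$. By Property (i),
and since the derivative within a block is bounded, the resulting set lies within
$$r_t=C_1d\,3^{-(n-t)/N}$$
of $x_t$. Call $x$ {\em good} if $\mathrm{dist}(x_t,D)\geq2r_t$ for $0\leq t<n$. In
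that case the pulled-back points have their coordinates in the same order as $x_t$.
So they form orbits of the network with word $w$, at distance at least $r_0$ from
$D$.

\medskip\noindent{\bf Step 3: many points are good.}
For each $t<n$, the orbits from $\Gamma$ have at most $e^{\gamma n}$ words of length
$t$. Fix one such word $w$ and a pair $i\neq j$. Let $\psi$ be the form in
(\ref{eqDual}) at a point of $\Gamma$ with this word. Choose a unit vector $e\in E^+$
with $\psi(e)=\|\psi^+\|$. For small $d$, the differential of $\ell_{ij}G_w$ is
uniformly close to $\psi$ on $\Gamma$. By (\ref{eqDual}) and the bound on the slope,
the restriction of $\ell_{ij}G_w$ to $\Gamma$, as a function of $z$, has derivative
at least $\|\psi^+\|/4\geq c\,3^{t/N}/4$ in the direction $e$. So the set where
$|\ell_{ij}G_w|\leq2\|\ell_{ij}\|r_t$ has volume at most $Cd^p3^{-k}$.

Summing over $t$, $w$ and the pairs, the points that are not good have volume at
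most $Cne^{\gamma n}3^{-k}d^p\leq Cn(2/3)^kd^p$. For large $n$, the good points
therefore have volume at least $cd^p$.

Some word $w$ of length $n$ carries a fraction at least $e^{-\gamma n}$ of this
volume. As in Subsection \ref{subLower}, $\pi^+G_w$ is injective on these points and
has Jacobian at least $J^k$. So their image contains at least
$$b=c\,e^{-\gamma n}J^k$$
points at mutual distances at least $3d$. The corresponding plaques $\Gamma_x$ are at
mutual distances at least $d$. By (\ref{eqJ}), $n^{-1}\ln b\geq\eps(\Lambda-\delta)$
for large $n$.

\medskip\noindent{\bf Step 4: a rich orbit that avoids the ties.}
Start with a flat plaque of radius $d$ made of points that come from initial states.
Repeat Step 3 on each new plaque. This gives a tree with at least $b$ children at
each vertex. By compactness, each infinite branch is followed by an orbit that stays
at distance at least $r_0$ from $D$.

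Two orbits whose branches separate within $l$ generations are at distance at least
$d$ at the end of some block, no later than the step $ln$. While they share their
code, their difference stays in $\mathcal C$ and triples at each block, by
(\ref{eqPair}) and Property (i). Since $X$ is bounded, their codes differ before the
step $ln+n_2$, where $n_2$ does not depend on $l$.

So the codes of the infinite generalized orbits that stay at distance at least $r_0$
from $D$ form a subshift of topological entropy at least $\eps(\Lambda-\delta)$. A
subshift has an ergodic measure of maximal entropy \cite{Walters}. A typical code
for this measure contains every word of positive measure infinitely often. Hence it
has at least $e^{\eps(\Lambda-\delta)l}$ recurrent patterns of each length $l$. Fix
an orbit $(x_t)$ with such a code, at distance at least $r_0$ from $D$. Let
$w_0,w_1,\ldots$ be the words of its blocks.

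\medskip\noindent{\bf Step 5: continuation.}
For a $\rho$-perturbation and $l\geq0$, put
$$\mathcal R_l(\zeta)=\tilde G_{w_l}(x_{lN}+\zeta)-x_{(l+1)N}-A\zeta ,$$
and put $\mathcal R_l=0$ for $l<0$. For small $\rho$, these maps are
$2\eta$-Lipschitz on the ball of radius $r$, and $\mathcal R_l(0)=O(\rho)$ uniformly
in $l$. By Property (ii) and the contraction principle, the equation
$\zeta_{l+1}-A\zeta_l=\mathcal R_l(\zeta_l)$ has a solution of size $O(\rho)$.

The images of $x_0+\zeta_0$ under the perturbed maps, taken along the code of
$(x_t)$, thus stay within $O(\rho)$ of $x_t$. They have their coordinates in the same
order as $x_t$, and they are too far from $D$ for an avalanche. So they form an orbit
of the perturbed network with the same code.

Once all the cells have spiked, the phases of this orbit are above $-O(\eps)$. Some
intervals without spikes have a length bounded below independently of $\eps$. Near
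the end of such an interval, the orbit passes through $[0,1)^m$. So its recurrent
patterns are those of an initial state, and $h\geq\eps(\Lambda-\delta)$ for the
perturbed network. \eop

\section{The proof of the finite amount of information}\label{secFinite}

Here $L$ is stable. We fix the constants as in Subsection \ref{subConst}, with
$\delta=1$. Then $\|A\|\leq1/4$ and $Q=1$.

\begin{lemma}\label{lemNoTies}
For almost every $\omega\in U$, no two-sided infinite generalized orbit meets $D$.
\end{lemma}

\pf Fix $\gamma$ with $e^{\gamma N}<2$. Countably many of the balls $\mathcal B$ of
Lemma \ref{lemCount}(B) cover the regular parameters. So it suffices to work in one
of them, and with one pair $i\neq j$. We use the notation of (\ref{eqTrans}).

For a word $w$ of $k$ blocks, let $\mathcal B_w$ be the compact set of the parameters
in $\mathcal B$ for which some generalized orbit with word $w$ ends in $\ker\ell$.
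Suppose that $s$ and $s+\tau q$ both lie in $\mathcal B_w$, with orbits $x$ and $x'$.
Put $z_l=x'_{lN}-x_{lN}-\tau v$. By (\ref{eqPair}) and (\ref{eqTrans}),
$$|z_{l+1}|\leq\tfrac12|z_l|+\eta|\tau|(|v|+|q|).$$
The vector $z_0$ is bounded, and $\ell(z_k)=-\tau$. For small $\eta$ we obtain
$|\tau|\leq C2^{-k}+|\tau|/2$.

So each line parallel to $q$ meets $\mathcal B_w$ in a set of diameter $O(2^{-k})$.
By Fubini's theorem, $\mathcal B_w$ has measure $O(2^{-k})$. By Lemma
\ref{lemCount}(B), the union of these sets over all the words of $k$ blocks has
measure $O(e^{\gamma Nk}2^{-k})$, which tends to zero. A parameter with a two-sided
generalized orbit through $\ker\ell$ belongs to this union for every $k$. \eop

\subsection{Proof of Theorem \ref{thFinite}}

\pf Fix $\omega$ as in Lemma \ref{lemNoTies}. There are $n_1$ and $c,\rho>0$ such
that all the orbits of all the $\rho$-perturbations stay at distance at least $c$ from
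$D$, from the step $n_1$ on. Otherwise, Lemma \ref{lemPert} and a passage to the limit
would give a two-sided generalized orbit through $D$. Reducing $\rho$, we may assume
that all the clusters at distance at least $c$ from $D$ are single cells.

We reduce $\rho$ once more. By Lemma \ref{lemPert}, every segment of $N$ steps of a
perturbed orbit then has the word $w$ of a generalized orbit that starts within $r/2$
of it. By Lemma \ref{lemAverage}(A), if the segment begins at a step $n\geq n_1$, we
have $\|\partial_x\tilde G_w\|\leq1/2$ on the ball of radius $r/2$ around its first
point.

Fix a $\rho$-perturbation. Let $X_1$ be the closure of the set of the states that its
orbits reach from the step $n_1$ on. The one-step map is continuous on $X_1$ and maps
$X_1$ into itself. Two points of $X_1$ at distance less than $c$ have the same
cluster. So there is $c'>0$ such that two points of $X_1$ at distance less than $c'$
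have the same next $N$ clusters, after which their distance is at least halved. By
induction, they have the same code, and their distance tends to zero exponentially.

Every orbit has two states $x_n,x_{n+p}\in X_1$, with $p\geq1$, at distance less than
$c'$. Then its code is eventually periodic, and $(x_{n+lp})_{l\geq0}$ is a Cauchy
sequence whose limit is a periodic point. Distinct periodic points of $X_1$ are at
distance at least $c'$, so there are finitely many of them.

The recurrent patterns are exactly the words of the finitely many periodic limit
codes. These codes have $p_1+\cdots+p_\nu$ different shifts. So
$\#\mathcal P_k\leq p_1+\cdots+p_\nu$, with equality for large $k$. \eop

\section{The proofs of the results on protection}\label{secProt}

\subsection{Proof of Theorem \ref{thSigns}}

\pf {\bf(a)} Every cell receives a nonzero pulse, so $P_i>0$. The numbers $a_{ij}$
are nonnegative. By Gershgorin's theorem, each eigenvalue of $L$ on $\R^m$ is zero or
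has negative real part. By the Perron--Frobenius theorem, the eigenvalue zero is
algebraically simple, so it disappears on $V$.

{\bf(b)} Apply (a) to the opposite weights. We get $P_i<0$ and $E^+=V$. So $L$ is
hyperbolic and separating, and $\Lambda=\mathrm{trace}\,L=-\sum_i\kappa_iP_i$.

{\bf(c)} The first inequality is $\mathrm{trace}\,L\leq\Lambda$. For the second, we
may assume $p=\dim E^+\geq1$. On $\R^m$ write $L=\sum a_{ij}(C_{ij}-\Id)$, where
$C_{ij}$ replaces the coordinate $\xi_i$ by $\xi_j$. Let $L^{[p]}$ be the generator of
the group $\wedge^pe^{tL}$. Its eigenvalues are the sums of $p$ eigenvalues of $L$, so
$\Lambda$ is one of them. Since $C_{ij}-\Id$ has rank one,
$$L^{[p]}=\sum_{i\neq j}a_{ij}\big(\wedge^pC_{ij}-\Id\big).$$
Each row of $\wedge^pC_{ij}$ has at most one nonzero entry, equal to $\pm1$. Hence,
for the supremum norm, $L^{[p]}+(a^+-a^-)\Id$ has norm at most $a^++a^-$. So
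$\Lambda+a^+-a^-\leq a^++a^-$.

{\bf(d)} Choose the weights so that
$$a_{12}=5,\quad a_{13}=-4,\quad a_{21}=3,\quad a_{23}=-2,\quad a_{31}=a_{32}=1 .$$
The cells $1$ and $2$ are cooperative and the cell $3$ is antagonist. The numbers
$\kappa_iP_i=\sum_{j\neq i}a_{ij}$ are $1$, $1$ and $2$. In the coordinates
$(\xi_1-\xi_3,\ \xi_2-\xi_3)$,
$$L=\begin{pmatrix}-2&4\\2&-2\end{pmatrix}.$$
Its eigenvalues are $-2\pm2\sqrt2$, so $\Lambda=2\sqrt2-2>0$. The space $E^+$ is
spanned by $(\sqrt2,1,0)$, whose coordinates are distinct. \eop

\subsection{Proof of Theorem \ref{thRandom}}

\pf For large $m$, the number $a_{ij}$ has the sign of $b_j$. Define $a_{ii}$ also by
(\ref{eqRA}). Then every row of the matrix $(a_{ij})$ has sum $\beta$. So
$\kappa_iP_i=\beta-a_{ii}=\beta+O(m^{-1/2})$, and $L=(a_{ij})-\beta\,\Id$.

Let $Y=(Y_{ij})_{i,j\leq m}$, and let $\Pi$ be the orthogonal projection onto
$\mathbf1^\perp$. The terms $b_j/\sqrt m$ and $\beta/m$ of (\ref{eqRA}) define matrices
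with range in $\R\mathbf1$. Hence, on $V$,
$$L=Y\Pi/\sqrt m-\beta\,\Id .$$

The map $Y\mapsto L$ is affine and onto the space of the endomorphisms of $V$. So $L$
has a density. If $L$ is not hyperbolic, then $\det(L\otimes\Id+\Id\otimes L)=0$. If it
is not separating, then for some $i\neq j$ the forms $\ell_{ij}L^k$, $0\leq k\leq m-2$,
are linearly dependent. These are nontrivial polynomial conditions on $L$, so they
have probability zero.

We now use a theorem of Tao \cite[Theorem 1.13]{Tao}. For independent, identically
distributed entries of mean zero and variance $\sigma^2$, it states the following.
Almost surely, the empirical distribution of the eigenvalues of $Y\Pi/\sqrt m$
converges to the uniform measure on the disk of radius $\sigma$, and the spectral
radius converges to $\sigma$.

The passage to $V$ only removes one zero eigenvalue. So $L$ is stable for large $m$ if
$\beta>\sigma$. If $x=\beta/\sigma\leq1$, we integrate the function
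$\max\{\mathrm{Re}\,z-\beta,0\}$ over the disk, and obtain
$$\frac\Lambda m\ \longrightarrow\ \frac{2\sigma}\pi\int_x^1(y-x)\sqrt{1-y^2}\,dy
=\frac{\sigma}{3\pi}\Big((2+x^2)\sqrt{1-x^2}-3x\arccos x\Big).$$
\eop

\subsection{Proof of Corollary \ref{corFinite}}

\pf As $\theta\to\infty$, the vector field (\ref{eqQuad}) converges in $C^\infty$, on
bounded sets, to the field with $\theta=\infty$. Fix $\eps$ and $\omega$, and use the
same cutoff for all $\theta$. The network with a finite goal is then a
$\rho$-perturbation of the network with $\theta=\infty$, and $\rho\to0$ as
$\theta\to\infty$. Theorems \ref{thRobust} and \ref{thFinite} apply. \eop

\end{document}
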